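# The best worst-case ratio of small linear programming bounds for high-multiplicity two-dimensional vector packing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kellerer and Kotov obtained ratio 2 for two-dimensional vector packing and observed that the usual lower bounds on the number of bins are too weak to certify it. We determine how large a linear program must be for its value to certify a better ratio. The program may depend arbitrarily on a catalogue of $n$ item types with polynomially bounded integer sizes, while the multiplicities enter only its right-hand side. Its size is its number of inequalities, and its ratio is measured up to an additive constant depending on the catalogue. For every non-integer $\alpha>0$, the infimum of the ratios attainable with size $O(n^\alpha)$ is $2$ if $\alpha<1$ and $1+1/(2\lfloor\alpha\rfloor)$ if $\alpha>1$. In particular, a ratio below $2$ requires linear size, and a ratio below $\frac32$ requires size $n^{2-o(1)}$. No complexity assumption is used.

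*Keywords:* Vector packing; Lower bounds; Extended formulations; Worst-case analysis

## 1. Introduction

An instance of the *two-dimensional vector packing problem* (2-DVPP) consists of a *catalogue* and a *demand*. The catalogue lists $n$ item types $a_i=(a_i^x,a_i^y)\in\{0,\dots,W\}^2\setminus\{0\}$. The demand $b\in\mathbb Z_+^n$ prescribes $b_i$ items of type $i$. We write $C^*(b)$ for the least number of bins of capacity $(W,W)$ that hold these items.

Kellerer and Kotov [14] gave a fast algorithm that uses at most $2C^*$ bins. Slower polynomial-time algorithms achieve the absolute ratio $\frac32+\varepsilon$ (Bansal, Eliáš and Khan [2]) and, with randomization, the asymptotic ratio $\frac43+\varepsilon$ (Kulik, Mnich and Shachnai [15]). Yao [24] showed that, in a decision tree model, a ratio below 2 needs the same order of time as sorting.

The obstacle identified in [14] is the weakness of the simple lower bounds on $C^*$. Coordinate sums, counts of big items, sets of pairwise incompatible items and the relaxation of the assignment formulation can all be off by a factor $\frac52$. Caprara and Toth [8] showed that the linear program with one variable for each way of filling a bin dominates such bounds, but this program is huge. This raises the question of what can be certified by programs of moderate size.

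For a fixed catalogue, an *LP bound of size $r$* is a function
$$LB(b)=\min\{t:(b,t,\xi)\in Q\text{ for some }\xi\}$$
that is finite and at most $C^*(b)$ for every demand $b$. Here $Q$ is a polyhedron, independent of $b$, given by $r$ inequalities and any number of equations. The conditions $b\geqslant0$ need not be among the inequalities. A maximum of $r$ valid linear bounds is an LP bound of size $r$. Auxiliary variables also allow pattern formulations and flow formulations. The bound has *ratio* $\rho\geqslant1$ if
$$C^*(b)\leqslant\rho\,LB(b)+c\qquad\text{for all demands }b,$$
where $c$ may depend on the catalogue. This requirement is weaker than an absolute or asymptotic ratio $\rho$, so our negative results apply to those ratios as well.

In this paper we determine the trade-off between size and ratio. Put
$$\rho_0=2,\qquad \rho_j=1+\frac1{2j}\quad(j\geqslant1).$$
We construct catalogues with $W\leqslant n^{j+1}$ for which any fixed ratio below $\rho_j$ requires size $n^{j+1-o(1)}$ (Theorem 1). Conversely, any fixed ratio above $\rho_j$ is attained with size $n^j$ times a polynomial in $\log W$ (Theorem 2). For polynomially bounded $W$ this gives the following worst-case sizes.

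| ratio | $>2$ | $(\frac32,2)$ | $(\frac54,\frac32)$ | $(\frac76,\frac54)$ | $\cdots$ |
|---|---|---|---|---|---|
| size | $n^{o(1)}$ | $n^{1\pm o(1)}$ | $n^{2\pm o(1)}$ | $n^{3\pm o(1)}$ | $\cdots$ |

LP bounds are essentially approximate extended formulations of a knapsack polytope with two constraints. Following Bienstock [5], Pritchard [20] gave such formulations with ratio $1+\varepsilon$ and size $n^{O(1/\varepsilon)}$. Lower bounds are known for exact formulations [19] and for approximate ones without auxiliary variables [13]. We know of no published result that fixes the exponent at a given ratio.

The closest work is algorithmic. Bringmann, Kulik and Węgrzycki [7] approximate the two-dimensional knapsack problem within ratios below 2 in running times with the exponents of our table. They relate further progress to $k$-SUM. For odd $k\geqslant3$, however, integer $k$-SUM can now be solved polynomially faster than $n^{\lceil k/2\rceil}$ [1,10]. Our examples encode $k$-SUM for precisely these values $k=2j+1$. They show that linear programs still need the full exponent $\lceil k/2\rceil$.

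We use the factorization method of Yannakakis [23] (see also [6]), the hyperplane separation bound (see [21]), and the encoding of an equation by two capacities [16]. Testing a factorization against a signed density follows Chan, Lee, Raghavendra and Steurer [9]. The main new ingredients are the density itself and Lemma 6, which loses arbitrarily little in the exponent.

## 2. Examples and analysis

We begin with some notation. A *pattern* is a vector $z\in\mathbb Z_+^n$ whose *load* $\sum_i z_ia_i$ is at most $(W,W)$. A *price vector* is a vector $w\geqslant0$ with $w\cdot z\leqslant1$ for all patterns $z$. For real $b\geqslant0$ the fractional optimum is
$$C^f(b)=\min\Big\{\sum_z\lambda_z:\sum_z\lambda_zz=b,\ \lambda\geqslant0\Big\}=\max_w\,w\cdot b .$$
It is monotone, homogeneous and subadditive. Rounding up a basic solution gives $C^f(b)\leqslant C^*(b)\leqslant C^f(b)+n$ for integer $b$.

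The *nonnegative rank* $\operatorname{rk}_+M$ is the least number of nonnegative rank-one matrices with sum $M$. We allow infinitely many columns. A *$\rho$-certificate* is a nonnegative matrix with a row for each pattern $z$, a column for each price vector $w$, and entries $\rho-\tilde w\cdot z$. Here $\tilde w\geqslant w$ is a vector chosen for each $w$. Replacing $\tilde w$ by $w$ adds the matrix $(\tilde w-w)\cdot z$, and so increases the nonnegative rank by at most $n$.

**Lemma 1.** (a) *An LP bound of size $r$ and ratio $\rho$ yields a $\rho$-certificate of nonnegative rank at most $r+1$.*

(b) *A $\rho$-certificate of nonnegative rank $r$ yields an LP bound of size $r$ with $C^f(b)/\rho\leqslant LB(b)\leqslant C^f(b)$ for all real $b\geqslant0$.*

**Proof.** (a) With one more inequality we may assume that $Q$ is closed under increasing $t$. Let $Q^\infty$ be its recession cone. The projection of $Q^\infty$ to the variables $(b,t)$ is the recession cone of the epigraph of $LB$. For a pattern $z$ we have $LB(sz)\leqslant s$ for all $s\in\mathbb N$. Hence $(z,1,\xi_z)\in Q^\infty$ for some $\xi_z$.

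The function $LB$ is convex, polyhedral and finite on $\mathbb R_+^n$, so it is Lipschitz there. Thus, for every price vector $w$, the inequality $\rho LB(b)\geqslant w\cdot b-O(1)$ extends from integer to real $b\geqslant0$. If $(b,t,\xi)\in Q^\infty$ and $b\geqslant0$, then $LB(sb)\leqslant st$. Letting $s\to\infty$ gives $\rho t-w\cdot b\geqslant0$.

By Farkas' lemma, modulo the equations of $Q^\infty$, the form $\rho t-w\cdot b$ is a nonnegative combination of the $r+1$ slacks plus a term $\mu\cdot b$ with $\mu\geqslant0$. Put $\tilde w=w+\mu$ and evaluate at the points $(z,1,\xi_z)$.

(b) Write $\rho-\tilde w\cdot z=f(z)\cdot g(w)$ with $f(z),g(w)\in\mathbb R_+^r$. Let $Q$ consist of the points $(b,t,\xi)$ in the linear span of the vectors $(z,1,f(z))$ that satisfy $\xi\geqslant0$. Every fractional packing gives a point of $Q$, so $LB\leqslant C^f$. On $Q$ we have $\rho t-\tilde w\cdot b=\xi\cdot g(w)\geqslant0$. Hence $\rho LB(b)\geqslant w\cdot b$ for $b\geqslant0$. □

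The first example deals with ratio 2.

**Lemma 2.** *Let $W=2s+1$, and consider the $2s$ types $(i,W-i)$, $1\leqslant i\leqslant 2s$. Every LP bound with ratio $\rho<2$ has size at least $s-2$.*

**Proof.** The only patterns with more than one item are the pairs $\{i,W-i\}$. For $I\subseteq\{1,\dots,s\}$, give price 1 to the types $i\in I$ and to the types $W-i$ with $i\in\{1,\dots,s\}\setminus I$. Give price 0 to the others.

In a certificate, $\tilde w_i\geqslant1$ for $i\in I$ and $\tilde w_i\leqslant\rho-1$ for the other $i\leqslant s$. Hence the vectors $(\rho/2-\tilde w_i)_{i\leqslant s}$ meet every open orthant, and so they span $\mathbb R^s$. Up to an additive constant, these are columns of the certificate restricted to the one-item patterns. The certificate therefore has rank at least $s-1$, and Lemma 1(a) applies. □

We turn to the main example. Fix $j\geqslant1$, $1\leqslant\rho<\rho_j$ and $0<\delta<\frac13$. Put
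$$k=2j+1,\qquad \eta=\frac14\Big(\frac k{k-1}-\rho\Big)>0 .$$
Fix a prime $p>k^2$ with $p^\delta\geqslant k^j$, and let $\mathbb F=\mathbb F_p$ and $\omega=e^{2\pi\mathrm i/p}$. An integer $m$ will tend to infinity. All implied constants in this section are independent of $m$.

The construction has four steps. The first takes place in a space $G=\mathbb F^R$ of constant dimension. Let
$$G_0=\{h\in G^k:h_1+\dots+h_k=0\},\qquad q=|G|^k .$$
For a distribution $\mu$ on $G$, write $\hat\mu(\zeta)=\sum_g\mu(g)\omega^{-\zeta\cdot g}$.

**Step 1.** Choose $R$ and distributions $\mu_1,\dots,\mu_k$ on $G$, with supports $A_1,\dots,A_k$, such that $A_1\times\dots\times A_k$ is disjoint from $G_0$ and $|\hat\mu_i(\zeta)|\leqslant p^{-k}$ for all $i$ and all $\zeta\neq0$.

A vector $c=(c_1,\dots,c_k)\in G^k$ defines the character $\chi_c(h)=\omega^{\sum_i c_i\cdot h_i}$ of $G_0$. We call $c$

- *constant* if all its blocks $c_i$ are equal;
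- *short* if at most $j$ blocks are nonzero;
- *spread* if the blocks do not lie on an affine line of $G$ and no $j+1$ of them are equal.

The character $\chi_c$ is trivial exactly when $c$ is constant. Two short vectors have a common zero block, so distinct short vectors define distinct characters. Our signed density is
$$D=\sum_{c\text{ short}}d(c)\chi_c,\qquad d(c)=\prod_i\hat\mu_i(c_i).$$
It is real, and $|D|\leqslant q$. For $I\subseteq\{1,\dots,k\}$, let $G^I$ be the space of vectors supported on $I$. Fourier inversion gives
$$\sum_{c\in G^I}d(c)\chi_c(h)=\prod_{i\in I}|G|\,\mu_i(h_i).\tag{1}$$

**Lemma 3.** *Step 1 can be carried out. For uniform $h\in G_0$ we have $\mathbb E\,D(h)=1$ and $\mathbb E[D(h)\mathbf 1(h_i\in A_i)]=1$ for every $i$.*

**Proof.** Let the $\mu_i$ be the empirical distributions of independent samples of $R^2$ uniform elements of $G$. The first condition fails with probability at most $R^{2k}p^{-R}$. By Hoeffding's inequality, the second fails with probability at most $4kp^R\exp(-R^2p^{-2k}/4)$. Both tend to zero as $R$ grows.

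By orthogonality, only $c=0$ contributes to the first expectation, and only $c\in G^{\{i\}}$ contributes to the second. Since $h_i$ is uniform on $G$, identity (1) shows that the second equals $\mu_i(A_i)=1$. □

Thus $D$ behaves as if all $k$ events $h_i\in A_i$ occurred together, although they never do. The next lemma shows that spread vectors are needed to detect this.

**Lemma 4.** *If a subspace $\mathcal C\subseteq G^k$ contains no spread vector, then*
$$D_{\mathcal C}:=\sum_{c\in\mathcal C\text{ short}}d(c)\chi_c\geqslant0\quad\text{on }G_0 .$$

**Proof.** Write $i\sim l$ if $c_i=c_l$ for all $c\in\mathcal C$.

Suppose first that an equivalence class has at least $j+1$ members, and let $I$ be its complement. The short vectors of $\mathcal C$ are then exactly those in the subspace $\mathcal C\cap G^I$. Hence $D_{\mathcal C}$ is the average of the translates of (1) by the annihilator of this subspace in $G^I$. It is therefore nonnegative.

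Now let all classes have at most $j$ members. We claim that the matrix with rows $c_i-c_k$ has rank at most one for every $c\in\mathcal C$. Otherwise, one of its $2\times2$ minors is a nonzero polynomial on $\mathcal C$. For each pair $i\not\sim l$, multiply this minor by a coordinate of $c_i-c_l$ that does not vanish identically on $\mathcal C$. The product is a nonzero polynomial of degree at most $2+\binom k2<p$, so it is nonzero at some $c\in\mathcal C$. This $c$ is spread, a contradiction.

In a linear space of matrices of rank at most one, all members have a common left factor or a common right factor. This leaves two cases.

In the first, $c_i-c_k=\beta_i\zeta(c)$ with fixed scalars $\beta_i$. A nonzero short $c\in\mathcal C$ would have $\zeta(c)\neq0$ and $j+1$ zero blocks. These blocks would have equal $\beta_i$, so their indices would be equivalent. Hence no such $c$ exists, and $D_{\mathcal C}=1$.

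In the second, $c_i-c_k\in\mathbb F\zeta$ for a fixed $\zeta\in G$. A short vector has a zero block, so all its blocks lie in $\mathbb F\zeta$. There are at most $p^k$ such vectors, and each nonzero one has $|d(c)|\leqslant p^{-k}$. Thus $D_{\mathcal C}\geqslant1-p^kp^{-k}=0$. □

The second step produces the large spaces. For matrices $E_1,\dots,E_k\in\mathbb F^{jm\times m}$, let
$$U=\Big\{u\in(\mathbb F^m)^k:\sum_iE_iu_i=0\Big\},\qquad V=\mathbb F^{R\times jm}.$$
Then $|U|\geqslant p^{(j+1)m}$. For $u\in U$, $v\in V$ and $c\in G^k$, define
$$h(u,v)=(vE_1u_1,\dots,vE_ku_k)\in G_0,\qquad T_cu=\sum_ic_i(E_iu_i)^{\mathsf T}\in V .$$
The matrix $T_cu$ is linear in both $c$ and $u$. With the entrywise inner product on $V$,
$$\chi_c(h(u,v))=\omega^{\langle T_cu,v\rangle}.\tag{2}$$
Call $u$ *degenerate* if $T_cu=0$ for some nonconstant $c$. If $u$ is not degenerate and $v$ is uniform, then (2) shows that $h(u,v)$ is uniform on $G_0$.

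**Step 2.** Put $\kappa=2^{k+1}q$. Choose the $E_i$ so that the kernel of $T_c:U\to V$ has at most $\kappa$ elements for every spread $c$, and at most $\kappa p^{jm}$ elements of $U$ are degenerate.

**Lemma 5.** *Step 2 can be carried out.*

**Proof.** Choose the $E_i$ independently and uniformly. Let $u\in(\mathbb F^m)^k$ have its nonzero blocks exactly in $J$, and let $\ell$ be the rank of the vectors $(1,c_i)$, $i\in J$. The vectors $E_iu_i$, $i\in J$, are independent and uniform. Therefore $u\in U$ and $T_cu=0$ hold together with probability $p^{-jm\ell}$. So the set $J$ contributes at most $p^{m(|J|-j\ell)}$ to the expected size of the kernel. The empty set contributes 1.

Let $c$ be spread. If $\ell=1$, then $|J|\leqslant j$. If $\ell=2$, the blocks indexed by $J$ are collinear, so $|J|\leqslant k-1=2j$. If $\ell\geqslant3$, then $|J|\leqslant k\leqslant3j$. Hence the expected kernel size is at most $2^k$.

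Let $c$ be any nonconstant vector. Then $|J|\leqslant2j$ if $\ell=1$, and $|J|-j\ell\leqslant1$ if $\ell\geqslant2$. The expected kernel size is at most $2^kp^{jm}$. Consequently, some choice of the $E_i$ satisfies
$$\sum_{c\text{ spread}}|\ker T_c|+p^{-jm}\sum_{c\text{ nonconstant}}|\ker T_c|\leqslant\kappa .\qquad\square$$

A *rectangle* is a set $U'\times V'$ with $U'\subseteq U$ and $V'\subseteq V$. For a nonempty rectangle $S$, let $D(S)$ be the mean of $D(h(u,v))$ over $S$. The following lemma is the core of the proof. It begins with an energy argument in the manner of Szemerédi's regularity lemma. Its use of repeated sums of large Fourier coefficients is related to the approximate duality argument of [4].

**Lemma 6.** *For all sufficiently large $m$, every rectangle $S_0$ with $|S_0|\geqslant p^{\delta m}|V|$ satisfies $D(S_0)\geqslant-\eta$.*

**Proof.** Suppose $D(S_0)<-\eta$. Put
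$$\tau=\frac{\eta}{2q},\qquad t=\lceil3qRj/\delta\rceil,\qquad N=q^2t .$$
Choose a constant $\gamma>0$ so small that $\gamma'=16\sqrt{2\gamma q}$ satisfies $2N\gamma'\tau^{-N}\leqslant\delta/(3Rj)$.

*A regular subrectangle.* Let $\nu_S$ be the distribution of $h(u,v)$ on $S$, and put
$$\Phi(S)=\|\nu_S\|_2^2-\frac2\eta D(S).$$
Let $S=U'\times V'$ maximize $\Phi(S)+\gamma\ln|S|$ over the nonempty subrectangles of $S_0$. Since $\Phi$ is bounded by a constant, $|S|=\Omega(|S_0|)$. Moreover, $\Phi(S)\geqslant\Phi(S_0)>2$, so
$$D(S)<-\eta/2 .\tag{3}$$

Any nonempty subrectangle $S_1$ of $S$ belongs to a partition of $S$ into at most four rectangles $S_l$. Let $\pi_l=|S_l|/|S|$. By maximality,
$$\sum_l\pi_l\|\nu_{S_l}-\nu_S\|_2^2=\sum_l\pi_l\big(\Phi(S_l)-\Phi(S)\big)\leqslant\gamma\sum_l\pi_l\ln\frac1{\pi_l}\leqslant2\gamma .$$
Hence $\pi_1\|\nu_{S_1}-\nu_S\|_1\leqslant\sqrt{2\gamma q}$. Let $e_c$ be the mean of $\chi_c(h(u,v))$ on $S$. For all complex functions $f,g$ of modulus at most one, we obtain
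$$\big|\mathbb E_{(u,v)\in S}\,f(u)g(v)\big(\chi_c(h(u,v))-e_c\big)\big|\leqslant\gamma' .\tag{4}$$
Indeed, the bound $\sqrt{2\gamma q}$ holds for indicator functions, and by averaging for functions with values in $[0,1]$. Each of $f$ and $g$ is a combination of four such functions with coefficients of modulus one.

Let $\Gamma=\{c:|e_c|\geqslant\tau\}$. We will show that the span of $\Gamma$ contains no spread vector.

*Independent sums have small entropy.* For the rest of this proof, logarithms, entropy $H$ and mutual information $I$ are taken to base $p$. Let $Z_s$ be a sum of $s|\Gamma|$ independent random matrices. It has $s$ terms $T_cu$ for each $c\in\Gamma$, and each term has its own uniform $u\in U'$.

Let $s\leqslant qt$, so that there are at most $N$ terms. By (2), $\omega^{\langle Z_s,v\rangle}$ is a product of characters, one for each term. Replace these factors one at a time by their means $e_c$. At each replacement, fix the other samples and apply (4), choosing $f$ to cancel the phase of the average over $v$. This gives
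$$\mathbb E_{Z_s}\Big|\mathbb E_{v\in V'}\,\omega^{\langle Z_s,v\rangle}-\prod_{c\in\Gamma}e_c^{\,s}\Big|\leqslant N\gamma' .$$
The product has modulus at least $\tau^N$. By Markov's inequality, $Z_s$ lies in the set
$$\{Z\in V:|\mathbb E_{v\in V'}\,\omega^{\langle Z,v\rangle}|\geqslant\tau^N/2\}$$
except with probability at most $\delta/(3Rj)$. By Parseval's identity, this set has at most $4\tau^{-2N}|V|/|V'|$ elements. As $\log|V|=Rjm$, it follows that
$$H(Z_s)\leqslant\log\frac{|V|}{|V'|}+\frac{\delta m}3+O(1)\qquad(s\leqslant qt).\tag{5}$$

*Dependent sums have small entropy.* The numbers $H(Z_s)$ are nondecreasing and lie in $[0,Rjm]$. Choose $s<t$ with $H(Z_{s+1})-H(Z_s)\leqslant\delta m/(3q)$. Let $u$ be uniform on $U'$ and independent of $Z_s$. For $c\in\Gamma$, the matrix $T_cu+Z_s$ is distributed as a partial sum of $Z_{s+1}$. Hence
$$I(u;T_cu+Z_s)=H(T_cu+Z_s)-H(Z_s)\leqslant\frac{\delta m}{3q}.$$

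Since $0\in\Gamma$ and $|G^k|=q$, each $c$ in the span of $\Gamma$ is a sum $c^1+\dots+c^q$ of members of $\Gamma$. Add an independent copy of $Z_s$ to each $T_{c^l}u$. The resulting $q$ matrices are conditionally independent given $u$. Their joint mutual information with $u$ is therefore at most $\delta m/3$. The same bound holds for their sum, which has the form $T_cu+Z_{qs}$. By (5),
$$H(T_cu)\leqslant H(T_cu+Z_{qs})\leqslant H(Z_{qs})+\frac{\delta m}3\leqslant\log\frac{|V|}{|V'|}+\frac{2\delta m}3+O(1).$$
If $c$ were spread, Step 2 would give $H(T_cu)\geqslant\log|U'|-\log\kappa$. Then $|S|=O(p^{2\delta m/3}|V|)$, which contradicts $|S|=\Omega(p^{\delta m}|V|)$ for large $m$.

Thus Lemma 4 applies to the span $\mathcal C$ of $\Gamma$. Each term of $D-D_{\mathcal C}$ has a mean of modulus less than $\tau$ on $S$. So $D(S)\geqslant-q\tau=-\eta/2$, contrary to (3). □

It remains to turn elements of $U$ into patterns and elements of $V$ into price vectors. There is one type $(i,e)$ for each $1\leqslant i\leqslant k$ and $e\in\mathbb F^m$, so $n=kp^m$. Let $B=(kp)^{jm}$. Take the entries of $E_ie$ in $\{0,\dots,p-1\}$ and read them as the digits of an integer in base $kp$. Let $\sigma(i,e)$ be this integer plus $B(k+1)^{i-1}$.

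Adding $k$ such numbers causes no carry in the lowest $jm$ digits. For $u\in U$, each of these digits of $\sum_i\sigma(i,u_i)$ is a multiple of $p$. This sum therefore takes at most $k^{jm}\leqslant p^{\delta m}$ values.

**Step 3.** Let $\sigma_0$ be the most frequent value of $\sum_i\sigma(i,u_i)$ among the nondegenerate $u\in U$. Let $U^*$ be the set of nondegenerate $u$ that attain it. Put $W=k^2\sigma_0$, and give type $(i,e)$ the size
$$\Big(\frac Wk+k\sigma(i,e)-\sigma_0,\ \ \frac Wk-k\sigma(i,e)+\sigma_0\Big).$$

**Step 4.** For $v\in V$, put $w_v(i,e)=1/(k-1)$ if $vE_ie\in A_i$, and $w_v(i,e)=0$ otherwise.

Since $0\leqslant\sigma(i,e)\leqslant\sigma_0\leqslant B(k+1)^k$, the sizes are admissible. For large $m$ we have
$$W=O(p^{(j+\delta)m})\leqslant n^{j+1},\qquad |U^*|\geqslant\tfrac12\,p^{(j+1-\delta)m}.\tag{6}$$

**Lemma 7.** *No bin holds more than $k$ items. For $u\in U^*$, the items $(i,u_i)$ form a pattern $z_u$. Every $w_v$ is a price vector.*

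**Proof.** The two coordinates of each item add up to $2W/k$. So at most $k$ items fit in a bin, and $k$ items fit exactly when their $\sigma$-values add up to $\sigma_0$. This proves the first two assertions.

Suppose that $k$ items fit. Comparing the quotients of the two sums by $B$, written in base $k+1$, shows that there is one item $(i,u_i)$ for each $i$. Comparing the remainders shows that $u\in U$. Then $h(u,v)\in G_0$, so by Step 1 at least one of the items has price zero. Thus every pattern has at most $k-1$ items of positive price. □

We can now prove the main result.

**Theorem 1.** *Let $j\geqslant0$, $1\leqslant\rho<\rho_j$ and $\delta>0$. For all sufficiently large $n$ there is a catalogue with $n$ types and $W\leqslant n^{j+1}$ for which every LP bound with ratio $\rho$ has size at least $n^{j+1-\delta}$. For $j=0$ the size is at least $n/2-3$.*

**Proof.** A catalogue may be padded with further types, since their demands can be set to zero. For $j=0$, use Lemma 2 with $s=\lfloor(n-1)/2\rfloor$.

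Let $j\geqslant1$. The numbers $kp^m$ form a geometric sequence and $\delta$ is arbitrary. It therefore suffices to prove a bound $\Omega(n^{j+1-2\delta})$ for the catalogue of Step 3.

Suppose there is an LP bound of size $r$ and ratio $\rho$. Consider the matrix
$$M(u,v)=\rho-w_v\cdot z_u=\rho-\frac1{k-1}\sum_i\mathbf 1\big(h_i(u,v)\in A_i\big)$$
on $U^*\times V$. Its entries lie in $[0,2]$, and $\operatorname{rk}_+M\leqslant r+1+n$ by Lemmas 1 and 7.

Put $\Psi(u,v)=-D(h(u,v))-\eta$, and take expectations uniformly on $U^*\times V$. Then $h(u,v)$ is uniform on $G_0$, so Lemma 3 gives
$$\mathbb E[\Psi M]=\frac k{k-1}-\rho-\eta\,\mathbb EM\geqslant2\eta .$$

For a rectangle $S\subseteq U^*\times V$ with $|S|\geqslant p^{\delta m}|V|$, Lemma 6 gives $\mathbb E[\Psi\mathbf 1_S]\leqslant0$. For a smaller rectangle, $\mathbb E[\Psi\mathbf 1_S]\leqslant qp^{\delta m}/|U^*|$.

Each rank-one term in a nonnegative factorization of $M$ can be written as $2f(u)g(v)$ with $0\leqslant f,g\leqslant1$. By taking level sets of $f$ and $g$, it is twice an average of indicators of rectangles. Hence
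$$2\eta\leqslant2(r+1+n)\,\frac{qp^{\delta m}}{|U^*|}.$$
By (6), $r+1+n=\Omega(n^{j+1-2\delta})$. The exponent exceeds one, and the claim follows. □

Integer variables do not help. For a fixed rational constraint matrix and objective, a finite mixed-integer optimum differs from the optimum of its relaxation by at most a constant independent of the right-hand side [11]. The relaxation is thus an LP bound with the same size and ratio. So Theorem 1 also covers bounds given by rational mixed-integer programs.

## 3. Linear programs and analysis

We now show that the exponents in Theorem 1 are best possible. Put $L=\lceil\log_2(W+2)\rceil$. A nonnegative matrix is *light* if its nonnegative rank is $L^{O(1)}$. The implied constant may depend on the fixed parameters, but not on the catalogue.

Nonnegative rank is subadditive, and it is submultiplicative under entrywise products. It is also at most the number of distinct rows. As in [3,12], some of our factorizations come from communication protocols.

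The first lemma is a polyhedral form of meeting in the middle.

**Lemma 8.** *Fix $j\geqslant1$. The matrix $1-w\cdot z$, restricted to patterns with at most $2j$ items, has nonnegative rank $O(n^jL^2)$.*

**Proof.** Split each such pattern as $z=z'+z''$ with at most $j$ items in each part. Let $a',a''$ be the two loads. Let $\varphi_w(a)$ be the largest price of a pattern with load at most $a$. For any $a$ with $a'\leqslant a\leqslant(W,W)-a''$, both brackets in
$$1-w\cdot z=\big(\varphi_w(a)-w\cdot z'\big)+\big(1-\varphi_w(a)-w\cdot z''\big)$$
are nonnegative.

In each coordinate, take the largest $\ell\leqslant L$ for which the permitted interval contains a multiple of $2^\ell$, and use this multiple for $a$. It is unique, so it is determined by $\ell$ and either endpoint. Each bracket therefore has at most $(n+1)^j(L+1)^2$ distinct rows. □

If $\sum_i s_i\leqslant W<\sum_i t_i$, then $s_i<t_i$ for some $i$. The next lemma expresses this implication by light matrices.

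**Lemma 9.** *Fix $0<\gamma<1$. There is a light matrix $P(s,t)$ on $\{0,\dots,W\}^2$ with $P(s,t)\leqslant\mathbf 1(s<t)+\gamma$ and the following property. For every fixed $h\geqslant1$, the matrix*
$$\sum_{i=1}^hP(s_i,t_i)-1,$$
*with rows satisfying $\sum_i s_i\leqslant W$ and columns satisfying $\sum_i t_i>W$, is nonnegative and light.*

**Proof.** Write $s^{(\ell)}=\lfloor s/2^\ell\rfloor$. For a prime $\pi$ and $0\leqslant\ell<L$, let $P_{\pi\ell}(s,t)$ be the indicator of the event
$$s^{(\ell+1)}\equiv t^{(\ell+1)}\pmod\pi,\qquad s^{(\ell)}\text{ even},\qquad t^{(\ell)}\text{ odd}.$$
Let $P$ be the average of $\sum_\ell P_{\pi\ell}$ over the first $\lceil L^2/\gamma\rceil$ primes. These primes are at most $L^{O(1)}$, and $P_{\pi\ell}$ has at most $2\pi$ distinct rows. So $P$ is light.

The terms with $s^{(\ell+1)}=t^{(\ell+1)}$ contribute exactly $\mathbf 1(s<t)$. A nonzero difference has fewer than $L$ prime divisors, so the other terms contribute at most $\gamma$.

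For the last property, fix $\pi$. Let $Y_\ell$ be the indicator that there are integers $d_i\leqslant0$ with
$$d_i\equiv t_i^{(\ell)}-s_i^{(\ell)}\pmod\pi,\qquad \sum_id_i=\sum_i\big(t_i^{(\ell)}-s_i^{(\ell)}\big).$$
Then $Y_L=1$ and $Y_0=0$, so
$$\sum_{\ell,i}P_{\pi\ell}(s_i,t_i)-1=\sum_{\ell<L}\Big(\sum_iP_{\pi\ell}(s_i,t_i)+Y_\ell-Y_{\ell+1}\Big).\tag{7}$$

Suppose the $d_i$ witness $Y_{\ell+1}=1$. Let $\beta_i$ be bit $\ell$ of $t_i$ minus bit $\ell$ of $s_i$. Either the numbers $2d_i+\beta_i$ witness $Y_\ell=1$, or some $i$ has $d_i=0$ and $\beta_i=1$. In the latter case $P_{\pi\ell}(s_i,t_i)=1$. Thus every bracket in (7) is nonnegative.

Put $\alpha_\ell=W^{(\ell)}-\sum_is_i^{(\ell)}\geqslant0$. Since $\sum_it_i^{(\ell)}>W^{(\ell)}-h$, we have $Y_\ell=0$ whenever $\alpha_\ell\geqslant h$. A bracket therefore depends on its row only through the residues of the $s_i^{(\ell+1)}$, the parities of the $s_i^{(\ell)}$, and the numbers $\min(\alpha_\ell,h)$ and $\min(\alpha_{\ell+1},h)$. It has at most $(2\pi)^h(h+1)^2$ distinct rows. Averaging (7) over $\pi$ completes the proof. □

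We use one result from communication complexity [17,18]. Two players with private coins can compare two $L$-bit integers, with any fixed positive error probability, by exchanging $O(\log L)$ bits. The probability of a transcript is a product of two nonnegative functions, one of each player's input. The probability of each answer is therefore a light matrix.

**Lemma 10.** *Fix an integer $K\geqslant1$ and $\theta,\varepsilon\in(0,1)$. Consider the patterns $z$ with at most $K$ items and $y$-load at most $(1-\theta)W$. One can choose $\tilde w\geqslant w$ for each price vector $w$ so that the matrix $1+\varepsilon-\tilde w\cdot z$ is nonnegative and light on these patterns.*

**Proof.** Put $\gamma=\varepsilon/(K(2K+2))$. The *class* of a type is its $y$-coordinate rounded up to a multiple of $\theta W/K$. For a class $g$ and $0\leqslant s\leqslant W$, take the largest price of a type of class $g$ with $x$-coordinate at most $s$, or zero if there is none. Round it down to a multiple of $\gamma$, and call the result $\psi_g(s)$. For each value $\lambda$ attained by $\psi_g$, let $t_g(\lambda)$ be the least $s$ that attains it.

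Suppose one of our patterns consists of items $i_1,\dots,i_h$ of classes $g_1,\dots,g_h$. For attained values $\lambda_1,\dots,\lambda_h$ we have
$$\sum_\nu\lambda_\nu>1\quad\Longrightarrow\quad\sum_\nu t_{g_\nu}(\lambda_\nu)>W.\tag{8}$$
Otherwise the types responsible for the positive $\lambda_\nu$ would form a pattern of price above one, because $\sum_\nu g_\nu\leqslant W$.

Let one player know a type $i$ and the other know $w$. The first announces the class $g$ of $i$. They then compare $a_i^x$ with the constantly many thresholds $t_g(\lambda)$. After $O(\log L)$ bits, the second player announces an attained value that equals $\psi_g(a_i^x)$ with probability at least $1-\gamma$. The probability $\Lambda_\lambda(i,w)$ of announcing $\lambda$ is a light matrix. Define
$$\tilde w_i=\frac\varepsilon K+\sum_\lambda\Lambda_\lambda(i,w)\Big(\lambda-K\,P\big(a_i^x,t_g(\lambda)\big)\Big).$$

The expected announced value is at least $w_i-2\gamma$. A correct value satisfies $t_g(\lambda)\leqslant a_i^x$, so the expected value of $P$ is at most $2\gamma$. Since $\varepsilon/K=(2K+2)\gamma$, it follows that $\tilde w_i\geqslant w_i$.

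We may treat each of the constantly many sequences $g_1,\dots,g_h$ separately. As $\sum_\lambda\Lambda_\lambda=1$, the entry $1+\varepsilon-\tilde w\cdot z$ equals
$$\varepsilon\Big(1-\frac hK\Big)+\sum_{\lambda_1,\dots,\lambda_h}\Big(\prod_\nu\Lambda_{\lambda_\nu}(i_\nu,w)\Big)\Big(1-\sum_\nu\lambda_\nu+K\sum_\nu P_\nu\Big),$$
where $P_\nu=P(a^x_{i_\nu},t_{g_\nu}(\lambda_\nu))$. There are constantly many terms, and each is zero on the columns where one of its values is not attained.

If $\sum_\nu\lambda_\nu\leqslant1$, the last factor is nonnegative and light. Otherwise it equals
$$\Big(K+1-\sum_\nu\lambda_\nu\Big)+K\Big(\sum_\nu P_\nu-1\Big),$$
which is nonnegative and light by (8) and Lemma 9. □

Small items are removed by gluing copies together, as in [22]. Fix $0<\theta\leqslant\frac12$, put $q_i=\lceil\theta W/\|a_i\|_\infty\rceil$, and replace $a_i$ by $q_ia_i$ and $b_i$ by $b_i'=b_i/q_i$. Every new type has a coordinate at least $\theta W$. If $q_i>1$, both its coordinates are below $2\theta W$. Let $C'$ be the fractional optimum for the new catalogue.

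**Lemma 11.** $C^f(b)\leqslant C'(b')\leqslant(1+8\theta)C^f(b)$.

**Proof.** Ungluing a pattern gives a pattern, which proves the first inequality. For the second, it suffices to show $C'(b')\leqslant1+8\theta$ when $b$ is a pattern.

Fix the entries of $b'$ with $q_i=1$. The remaining entries lie in a polytope defined by nonnegativity and the two capacity constraints. By convexity of $C'$, we may assume that they form a vertex, so at most two of them are nonzero. Rounding these down gives a pattern. What remains is less than one copy of each of two types, and each of these types fits at least $1/(4\theta)$ times in a bin. □

To combine the lemmas we create room in one coordinate by deleting an item, an idea used in [2,7,15].

**Theorem 2.** *Fix $j\geqslant0$ and $\rho>\rho_j$. Every catalogue has an LP bound of size $n^jL^{O(1)}$ with $C^f/\rho\leqslant LB\leqslant C^f$. In particular, $C^*(b)\leqslant\rho\,LB(b)+n$ for every demand $b$.*

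**Proof.** Choose $\theta,\varepsilon\in(0,\frac12)$ with $\rho_j(1+\varepsilon)(1+8\theta)\leqslant\rho$. By Lemma 11 we may pass to a glued catalogue and divide its bound by $1+8\theta$. After gluing, every pattern has at most $K=\lfloor2/\theta\rfloor$ items.

Let $j\geqslant1$. We bound the nonnegative rank of the matrix $\rho_j(1+\varepsilon)-w\cdot z$. Lemma 8 handles the rows with at most $2j$ items. If $z$ has $h\geqslant2j+1$ items, let $z^1,\dots,z^h$ be the patterns obtained by deleting one item. Then
$$\rho_j(1+\varepsilon)-w\cdot z=(1+\varepsilon)\Big(\rho_j-\frac h{h-1}\Big)+\frac1{h-1}\sum_{\nu=1}^h(1+\varepsilon-w\cdot z^\nu),$$
and the first term is nonnegative. Each $z^\nu$ has load at most $(1-\theta)W$ in one coordinate. Apply Lemma 10 to each coordinate and replace $\tilde w$ by $w$. This shows that all rows $1+\varepsilon-w\cdot z^\nu$ together have nonnegative rank at most $2n+L^{O(1)}$. The whole matrix therefore has nonnegative rank $O(n^jL^2)+L^{O(1)}$, and Lemma 1(b) applies.

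Let $j=0$. Before gluing, divide the types into those with $a_i^x\geqslant a_i^y$ and the rest. Write $b=b^1+b^2$ accordingly. Within each part, the smaller coordinate can be set to zero without changing the patterns. After gluing, Lemma 10 gives a light $(1+\varepsilon)$-certificate for each part. We obtain bounds $LB_1,LB_2$ of size $L^{O(1)}$ that are within a factor $(1+\varepsilon)(1+8\theta)$ of $C^f(b^1)$ and $C^f(b^2)$. Since
$$\max\{C^f(b^1),C^f(b^2)\}\leqslant C^f(b)\leqslant C^f(b^1)+C^f(b^2),$$
their average is the required bound. □

Applying both theorems with $j=\lfloor\alpha\rfloor$ gives the trade-off.

**Corollary 1.** *Let $\alpha>0$ be a non-integer. Consider the ratios $\rho$ for which all catalogues with $W\leqslant n^{\alpha+1}$ have LP bounds of ratio $\rho$ and size $O(n^\alpha)$. Their infimum is $2$ if $\alpha<1$, and $1+1/(2\lfloor\alpha\rfloor)$ otherwise. The same holds for any larger polynomial bound on $W$.*

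## 4. Conclusions

The ratio 2 of Kellerer and Kotov is the limit for LP bounds of sublinear size. Further improvement comes in jumps, to $\frac32,\frac54,\frac76,\dots$, and each jump costs a factor $n^{1\pm o(1)}$. These results concern programs fixed before the demands are known, so they do not bound the running time of general algorithms. Theorem 2 counts inequalities rather than construction time, and its guarantee against $C^*$ has an additive term $n$.

The exponent at the ratios $\rho_j$ themselves remains open; it lies between $j$ and $j+1$. It would also be interesting to find the exact trade-off for semidefinite programs and for three or more dimensions.
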